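\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Open Problem}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\Null}{\mathcal N}
\newcommand{\Loss}{\hat{\mathcal L}}
\newcommand{\nats}{\mathbb N}
\newcommand{\ints}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Fail}{\mathrm{Fail}}

\title{Learning is Possible Only When the Future Resembles the Past:\\
Universal Learning without Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of optimistically universal learning seeks rules that succeed under the sole assumption that learning is possible. So far it has kept two further premises: that the data obey a probability law, and that each label depends only on the current observation. This work removes both. A label may be any time-invariant function of the past, and the null sets of a process are replaced by an arbitrary $\sigma$-ideal of negligible sequences. We prove that a single rule is universally consistent for every $\sigma$-ideal for which any rule is, in both the online and the self-adaptive setting. We also show that the minimal assumption is then the classical one: learning is possible if and only if, apart from negligible sets, past and future frequencies agree and are the probabilities of a stationary ergodic law. Thus probability and stationarity follow from the possibility of learning. For memoryless labels on an infinite alphabet, no such rule exists. For labels that may also depend on the future, there is a sharp dichotomy: on any set that is null under every stationary process, a single target holds a given learner to error $1/2-\varepsilon$ on every sequence at once. The proof rests on a new characterization of Borel dynamical systems with no invariant probability measure.
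\end{abstract}

\section{Introduction}

Hume argued that every inference from experience relies on a supposition that experience cannot justify, namely that the future will resemble the past. In statistics this supposition usually appears as a probability law for the data, taken to be i.i.d.\ or stationary ergodic. \citet{hanneke21} proposed to replace it by the one hypothesis a learner cannot do without, the \emph{optimist's assumption} that universally consistent learning is possible. He showed that a single self-adaptive rule needs nothing more, and \citet{blanchard22} showed the same for online learning. The resulting conditions are far weaker than stationarity. On a finite alphabet, for instance, every process satisfies them.

Two premises survive in that theory. The first is that the data are random, so that a probability law decides which sequences the learner may disregard. The second is that each label is determined by the current observation. Neither is implied by the goal of learning. The second also excludes the problems for which stationarity was introduced, such as forecasting, where the answer depends on the history.

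Here we apply the optimist's reasoning without either premise. The label at time $t$ is a fixed, arbitrary function of the sequence up to time $t$. Any notion of ``negligible set of sequences'' is allowed, provided that it is closed under subsets and countable unions. It may come from a probability law, a family of laws, Baire category, Hausdorff dimension, or a list of candidate sequences. We find a rule that is universally consistent for every such notion for which some rule is. Equivalently:
\begin{quote}
\textbf{For every competing rule and every target $f$, there are countably many targets $g_1,g_2,\ldots$ such that, on each individual sequence where our rule fails to learn $f$, the competitor fails to learn some $g_i$.}
\end{quote}
We also determine what the optimist has assumed. It is exactly Hume's supposition: every countably-valued statistic of the history has the same limiting distribution in the future as in the past. This forces almost every sequence to be typical of a stationary ergodic process. So in the presence of memory, the classical framework is necessary for universal learning, and even its probability law need not be postulated.

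The rules we use are known ones, and the work lies in the converse. The usual lower bounds in this subject draw a target at random and then exchange this randomness with that of the process. A general notion of negligibility has no Fubini theorem, and for memoryless targets the displayed statement is in fact false. We must therefore construct targets that defeat a learner on \emph{every} atypical sequence. Contradicting a learner is easy if one knows when it started. A time-invariant target does not know this, and it cannot be defined by recursion along an infinite past. We show that every departure from stationarity reveals enough about the elapsed time to overcome both obstacles.

\subsection{Formal Definitions}

Let the alphabet $\X$ be a nonempty standard Borel space. Up to Borel isomorphism, we may take $\X$ to be a closed subset of the Cantor set. Let $\Omega=\X^{\ints}$, and let $T$ be the shift, $(T\x)_t=x_{t+1}$. A Borel function or Borel set on $\Omega$ is \emph{causal} if it depends only on $x_{\le 0}=(x_t)_{t\le0}$. A \emph{target} is a causal function $f:\Omega\to\{0,1\}$, and it generates the labels $y_t=f(T^t\x)$. A \emph{statistic} is a causal function $h:\Omega\to\nats\cup\{0\}$. Intervals of time are sets of integers.

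We consider two of the settings of \citet{hanneke21}. An \emph{online} rule $R$ is a sequence of Borel functions $R_t(x_{\le t},y_{1:(t-1)})\in[0,1]$, $t\ge1$. A \emph{self-adaptive} rule receives only $n$ labels but continues to see the data. It is an array of Borel functions $R_{n,t}(x_{\le t},y_{1:n})\in[0,1]$, $t>n\ge1$. Their respective losses are
\[
\Loss_{\x}(R,f;n)=\frac1n\sum_{t=1}^n|R_t-y_t|,
\qquad
\Loss_{\x}(R,f;n)=\limsup_{N\to\infty}\frac1N\sum_{t=n+1}^N|R_{n,t}-y_t|.
\]
A prediction in $[0,1]$ can be read as the probability of guessing $1$, and rounding it at most doubles the loss. In both settings, define
\[
\Fail(R,f)=\bigl\{\x\in\Omega:\Loss_{\x}(R,f;n)\not\to0\text{ as }n\to\infty\bigr\}.
\]

A \emph{$\sigma$-ideal} $\I$ is a nonempty family of subsets of $\Omega$ closed under subsets and countable unions. Its members are called \emph{negligible}. A stochastic process corresponds to the $\sigma$-ideal of its null sets.

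\begin{definition}
A rule $R$ is \emph{universally consistent} under $\I$ if $\Fail(R,f)\in\I$ for every target $f$. We say $\I$ \emph{admits universal (online/self-adaptive) learning} if some rule of that type is universally consistent under $\I$. A rule is \emph{optimistically universal} if it is universally consistent under every $\sigma$-ideal that admits universal learning of its type.
\end{definition}

For a Borel set $A$, let
\[
F^+_N(A,\x)=\frac1N\sum_{t=1}^N\ind_A(T^t\x),\qquad
F^-_N(A,\x)=\frac1N\sum_{t=0}^{N-1}\ind_A(T^{-t}\x).
\]
When the limits as $N\to\infty$ exist, we call them the \emph{future frequency} and the \emph{past frequency} of $A$. We also write $\hat\mu_{\x}(A)=\limsup_N F_N^+(A,\x)$.

To treat both settings together, we attach to each rule $R$ a sequence of online rules $R^1,R^2,\ldots$. If $R$ is online, $R^m=R$. If $R$ is self-adaptive, $R^m$ predicts $1/2$ at times $t\le m$ and $R_{m,t}$ afterward. In either case,
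\begin{equation}\label{eq:fail}
\inf_m\limsup_{N\to\infty}\Loss_{\x}(R^m,f;N)>0\quad\Longrightarrow\quad\x\in\Fail(R,f).
\end{equation}

\subsection{Summary of the Main Results}

Our main result is that the optimist needs no probability law.

\begin{theorem}\label{thm:optimistic}
There exist an optimistically universal online rule and an optimistically universal self-adaptive rule, neither of which reads the sequence before time $1$. If $\hat R$ is either of them, then for every rule $R$ of either type and every target $f$, there are targets $g_1,g_2,\ldots$ with
\[
\Fail(\hat R,f)\subseteq\bigcup_{i}\Fail(R,g_i).
\]
\end{theorem}

We obtain this by characterizing the $\sigma$-ideals that admit learning. For a statistic $h$, call $\x$ \emph{$h$-typical} if, for every $k$, the past and future frequencies of $\{h=k\}$ exist and agree, and these frequencies sum to $1$.

\begin{condition}\label{con:hume}
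For every statistic $h$, the set of sequences that are not $h$-typical is negligible.
\end{condition}

By Birkhoff's theorem, every stationary process satisfies Condition~\ref{con:hume}.

\begin{theorem}\label{thm:main}
For any $\sigma$-ideal $\I$, the following are equivalent.
\begin{itemize}
\item[(i)] $\I$ admits universal online learning.
\item[(ii)] $\I$ admits universal self-adaptive learning.
\item[(iii)] $\I$ satisfies Condition~\ref{con:hume}.
\item[(iv)] One can assign to each $\x$ a stationary ergodic law $\mu_{\x}$ on $\Omega$ so that, for every causal set $A$, the past and future frequencies of $A$ equal $\mu_{\x}(A)$ outside a negligible set.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:process}
A process $(X_t)_{t\in\ints}$ admits universal learning, of either type, if and only if the past and future frequencies of each causal set almost surely exist and agree. In that case the law of $X_{\le0}$ is absolutely continuous with respect to that of a stationary process.
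\end{corollary}

This is quite unlike the memoryless theory. There, frequencies need not converge, and online learning is possible under strictly more processes than self-adaptive learning when $\X$ is infinite. Memory is also essential to Theorem~\ref{thm:optimistic}. Call a target \emph{memoryless} if it depends only on $x_0$.

\begin{theorem}\label{thm:memoryless}
If $\X$ is infinite and the definitions above are restricted to memoryless targets, there is no optimistically universal rule of either type.
\end{theorem}

Finally, we consider \emph{two-sided} learning, as in the annotation of a text or a genome. Here a target is any Borel function $\Omega\to\{0,1\}$, and rules may read all of $\x$. Let $\Null$ be the family of Borel sets that have probability zero under every stationary law.

\begin{theorem}\label{thm:twosided}
In two-sided learning, the following hold.
\begin{itemize}
\item[(i)] There is a rule $\hat R$ of each type with $\Fail(\hat R,f)\in\Null$ for every target $f$.
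\item[(ii)] For each $\varepsilon>0$ there is $n_0$ such that, for every $W\in\Null$ and every rule $R$, some target $g$ has $\Loss_{\x}(R,g;n)\ge\frac12-\varepsilon$ for all $\x\in W$ and all $n\ge n_0$.
\end{itemize}
Hence $\I$ admits universal two-sided learning if and only if $\Null\subseteq\I$, and the rules in (i) are optimistically universal. A process admits it if and only if its law is absolutely continuous with respect to a stationary law.
\end{theorem}

\subsection{Related Work}

The framework of \citet{hanneke21} has been extended to dependent and adversarial responses \citep{hanneke22,bj23}, contextual bandits \citep{bhj23}, and general concept classes \citep{hw24}. These works take the instances to be a stochastic process and the comparison functions to be memoryless. That stationarity and ergodicity \emph{suffice} for prediction from the past is classical \citep{ornstein78,algoet94,glm99}. Our online rule is of the kind used by \citet{glm99} and \citet{hanneke22}, and our self-adaptive rule is that of \citet{hanneke21}.

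When a probability law is given, ergodic theory relates convergence of frequencies to domination by an invariant measure \citep{hk64,gk80}. Some of our statements about processes, notably the self-adaptive case of the last sentence of Theorem~\ref{thm:twosided}, can be deduced by combining those results with Hanneke's characterization. That route gives no conclusion about individual sequences.

Without a reference measure, \citet{nadkarni90} characterized the Borel automorphisms that have no invariant probability measure, and \citet{hochman19} proved that they have two-set generators. We use Nadkarni's theorem for two-sided targets. It is not available for causal ones, since the maps it provides may depend on the whole orbit. The two cases in Section~\ref{sec:necessary} parallel Hochman's divergent and deficient points. Theorem~\ref{thm:avoid} below is a Borel counterpart of Levin's lemma on sequences whose substrings are all complex; \citet{ru06} relate that lemma to the Lov\'asz local lemma. Borel and measurable local lemmas are due to \citet{cgmpt16} and \citet{bernshteyn19}. Unlike those results, Theorem~\ref{thm:avoid} fails whenever there is an invariant probability measure.

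Several familiar devices enter the proofs: diagonalization against a forecaster \citep{oakes85}, weights for experts that are active only at some times \citep{fssw97}, the counting of records in proofs of the ergodic theorem \citep{riesz45}, and rounding to quantiles \citep{fl81}.

\section{An Equivalent Expression of Condition~\ref{con:hume}}

We first recover a probability law from Condition~\ref{con:hume}. Let $\A$ be the countable algebra of causal clopen sets. Each of them depends on finitely many coordinates, and together they generate the causal sets.

Suppose every member of $\A$ has a future frequency along $\x$. These frequencies are finitely additive and shift-invariant, so by compactness they extend to a unique stationary law $\mu_{\x}$ on $\Omega$. For all other $\x$, let $\mu_{\x}$ be a fixed stationary law. The map $\x\mapsto\mu_{\x}$ is Borel.

\begin{lemma}\label{lem:law}
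Suppose Condition~\ref{con:hume} holds. For every causal set $A$, outside a negligible set, the past and future frequencies of $A$ equal $\mu_{\x}(A)$, and
\begin{equation}\label{eq:approx}
\inf_{C\in\A}\hat\mu_{\x}(A\triangle C)=0 .
\end{equation}
Moreover, $\mu_{\x}$ is ergodic outside a negligible set.
\end{lemma}

\begin{proof}
The family of causal sets satisfying the first claim contains $\A$, by Condition~\ref{con:hume} for indicators, and it is closed under complements. Suppose its members $A_k$ increase to $A$. Let $h=0$ off $A$, and on $A$ let $h$ be the first $k$ for which the sequence lies in $A_k$. Along an $h$-typical sequence, both frequencies of $A\setminus A_k=\{h>k\}$ exist and tend to $0$ as $k\to\infty$. Since also $\mu_{\x}(A_k)\to\mu_{\x}(A)$, the claim passes to $A$. By the monotone class theorem it holds for all causal sets.

For $C\in\A$ and rational $a$, the set $E=\{\mathbf z:\limsup_NF^-_N(C,\mathbf z)>a\}$ is causal and $T$-invariant, so its frequency along $\x$ is $\ind_E(\x)$. Outside one negligible set, all these sets therefore have $\mu_{\x}(E)\in\{0,1\}$. Then the ergodic averages of each $C\in\A$ have a $\mu_{\x}$-almost surely constant limit. Every clopen set is a shift of a member of $\A$, so $\mu_{\x}$ is ergodic.
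\end{proof}

\section{Condition~\ref{con:hume} is Sufficient for Universal Learning}\label{sec:sufficient}

Enumerate $\A$ as $C_1,C_2,\ldots$. Let $e_a(t)=\ind_{C_a}(T^t\x)$, computed after replacing all symbols before time $1$ by a fixed symbol. For each $a$, the replacement affects only finitely many $t\ge1$.

The online rule $\hat R$ divides time into phases of lengths $1,2,3,\ldots$. In phase $k$ it runs the exponentially weighted average forecaster with experts $e_1,\ldots,e_k$. Its regret in that phase is at most $\sqrt{(k/2)\ln k}$ \citep[Theorem 2.2]{cbl06}. So for every $\x$, $f$ and $a$,
\begin{equation}\label{eq:regret}
\Loss_{\x}(\hat R,f;N)\le\frac1N\sum_{t=1}^N|e_a(t)-y_t|+o(1).
\end{equation}

For the self-adaptive rule, define pseudometrics on sequences by
\[
D_{i,m}(u,v)=\sup_{i\le s\le m}\frac1s\sum_{t=1}^s|u(t)-v(t)|,\qquad i\le m\le\infty .
\]
At time $t>n$, the rule takes the largest $i\le n$ such that $D_{i,t}(e_a,e_b)\le D_{i,n}(e_a,e_b)+1/i$ for all $a,b\le i$. It predicts $e_a(t)$ for the least $a\le i$ that minimizes $D_{i,n}(e_a,y)$.

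\begin{lemma}\label{lem:rules}
If $f=\ind_A$ and $\x$ satisfies \eqref{eq:approx}, then $\x\notin\Fail(\hat R,f)$ for both rules.
\end{lemma}

\begin{proof}
The online case follows from \eqref{eq:regret}. The self-adaptive case is the argument of \citet[Section 5.1]{hanneke21}. For fixed $n$, the selected index is nonincreasing in $t$. It settles at the largest $i=i_n\le n$ that passes the test with $t=\infty$. Each fixed $i$ passes that test for all large $n$, so $i_n\to\infty$.

By \eqref{eq:approx}, $\alpha_i=\min_{b\le i}D_{i,\infty}(e_b,y)\to0$. Let $b$ attain this minimum for $i=i_n$, and let $a$ be the eventual choice of the rule. Then
\[
\Loss_{\x}(\hat R,f;n)\le D_{i,\infty}(e_a,e_b)+\alpha_i
\le D_{i,n}(e_a,y)+D_{i,n}(e_b,y)+\frac1i+\alpha_i\le3\alpha_i+\frac1i ,
\]
which tends to $0$.
\end{proof}

\section{Condition~\ref{con:hume} is Necessary for Universal Learning}\label{sec:necessary}

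Fix a rule $R$ for this section. For each statistic $h$, we construct countably many targets whose failure sets cover all sequences that are not $h$-typical.

We will attach various objects to the times $t\in\ints$ of a sequence $\x$. Such a construction is \emph{adapted} if the object attached to $t$, described relative to $t$, is a causal function of $T^t\x$. In particular, an adapted assignment of labels is the same thing as a target.

\subsection{A Diagonalization Lemma}

A \emph{schedule} is an adapted construction that declares some times \emph{active}, and gives each active time $t$ a rank $\rho(t)\in\nats$ and a finite interval $J_t$ with last element $t$. We require that
\begin{equation}\label{eq:nested}
u\in J_t\text{ is active and }\rho(u)=\rho(t)\quad\Longrightarrow\quad J_u\subseteq J_t .
\end{equation}
The label at $t$ will be chosen against all copies of the learner that started within $J_t$, without knowledge of the labels of higher rank.

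\begin{lemma}\label{lem:diag}
For any schedule and any $\kappa\in(0,1/2]$, there is a target $g$ such that, for all $\x\in\Omega$ and $m,k,N\in\nats$,
\[
N\,\Loss_{\x}(R^m,g;N)\ge\frac a4-b-2\kappa N-m-\ln\frac1\kappa .
\]
Here $a$ is the number of active $t\in[1,N]$ with $\rho(t)=k$ and $1\in J_t$, and $b$ is the number of active $t\in[1,N]$ with $\rho(t)>k$.
\end{lemma}

\begin{proof}
Inactive times receive label $0$. Fix a rank $k$, and imagine that the labels at all times of rank greater than $k$ are replaced by independent fair bits. Let $\ell_{m,s}(u)$ be the loss at time $u$, on these modified labels, of the rule $R^m$ started at time $s$ (that is, run on $T^{s-1}\x$). For $s\le t$, define
\[
w_{m,s}(t)=2^{-m}(1-\kappa)^{t-s}\;\E\prod_{\substack{u\in[s,t]:\\ \rho(u)=k,\ s\in J_u}}\Bigl(\frac32-\ell_{m,s}(u)\Bigr).
\]
At a time $t$ of rank $k$, choose the label that minimizes $\sum_{m}\sum_{s\in J_t}w_{m,s}(t)$, preferring $0$ in a tie.

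This choice uses only $x_{\le t}$ and the labels of earlier times in $J_t$ that are inactive or have rank at most $k$. Those of rank $k$ have shorter intervals, by \eqref{eq:nested}. By induction on $(\rho(t),|J_t|)$ in lexicographic order, the labels are well defined and adapted. They define the target $g$.

We may assume $a>0$. Let $t^*$ be the last time counted in $a$, and let $\sigma=\min J_{t^*}$. Put
\[
\Phi(u)=\sum_m\sum_{s\in[\sigma,u]}w_{m,s}(u),\qquad\Phi(\sigma-1)=0 .
\]
At a time $u\in J_{t^*}$ of rank $k$, the weights that acquire a new factor are those with $s\in J_u$, and $J_u\subseteq[\sigma,u]$. The new factors for the two possible labels average to $1$, so the chosen factors do not increase the sum. At other times there are no new factors. Hence $\Phi(u)\le(1-\kappa)\Phi(u-1)+1$ throughout $J_{t^*}$, and so $w_{m,1}(t^*)\le1/\kappa$.

With probability at least $2^{-b}$, the random bits agree with the true labels on $[1,t^*]$. The true losses $\ell_u$ at the $a$ times in question therefore satisfy
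\[
\prod_u\Bigl(\frac32-\ell_u\Bigr)\le2^{m+b}\kappa^{-1}(1-\kappa)^{-N}.
\]
Take logarithms, and use $\ln(\frac32-\ell)\ge\frac14-\ell$ for $\ell\in[0,1]$ and $-\ln(1-\kappa)\le2\kappa$.
\end{proof}

\subsection{Past and Future Frequencies Must Agree}

\begin{lemma}\label{lem:agree}
For every causal set $A$, there are countably many targets whose failure sets cover all $\x$ along which the past and future frequencies of $A$ do not both exist and agree.
\end{lemma}

\begin{proof}
Fix rationals $0<\theta<\theta'<1$. Define $Z_t$, $t\in\ints$, up to an additive constant by $Z_t-Z_{t-1}=\ind_A(T^t\x)-\theta$. Declare $t$ active, with rank $1$, if some $s<t$ has $Z_s\ge Z_t$. In that case let $J_t=(s,t]$ for the last such $s$. Every $u\in J_t$ has $Z_u\le Z_s$, which gives \eqref{eq:nested}. Let $g$ be the target from Lemma~\ref{lem:diag} with $\kappa=(\theta'-\theta)/16$.

Suppose that
\[
\liminf_NF_N^-(A,\x)<\theta<\theta'<\limsup_NF^+_N(A,\x).
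\]
Then $Z_{-N}-Z_0=N(\theta-F^-_N(A,\x))$ is unbounded above, so every time is active. If $t\ge1$ and $Z_t>\max_{0\le s<t}Z_s$, then $1\in J_t$. The increments of $Z$ are at most $1$, so $[1,N]$ contains at least $Z_N-Z_0$ such times, and $Z_N-Z_0\ge(\theta'-\theta)N$ for infinitely many $N$. Lemma~\ref{lem:diag} with $b=0$ gives $\limsup_N\Loss_{\x}(R^m,g;N)\ge(\theta'-\theta)/8$ for all $m$. By \eqref{eq:fail}, $\x\in\Fail(R,g)$.

Do this for all $\theta<\theta'$, for both $A$ and its complement. Outside the resulting failure sets we have $\limsup F_N^+\le\liminf F_N^-$ and $\limsup F_N^-\le\liminf F_N^+$, so the four limits coincide.
\end{proof}

\noindent\textbf{Remark:} If $A$ depends on finitely many coordinates and $R$ reads only $x_{1:t}$, then at each active time the label constructed here is determined by a finite stretch of the past. So for finite patterns, this part of the argument does not rely on targets that inspect the infinitely remote past.

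\subsection{The Frequencies Must Sum to One}

It remains to treat sequences along which the frequencies of $h$ exist but lose mass. Large values of $h$ are then rare in the limit, yet common in every long window. We let their occurrences trigger intervals of many different lengths. Some of these will nearly cover an initial segment of the learner's run, while the shorter ones overlap only boundedly on average. Ranking the intervals by length will then give a schedule.

Fix a statistic $h$ and a rational $\delta\in(0,1)$. Let $\Omega_\delta$ be the set of $\x$ along which every $\{h=k\}$ has a past frequency $d_k$, and $\sum_kd_k\le1-\delta$. This set and the functions $d_k$ are causal and $T$-invariant. The following construction is made for $\x\in\Omega_\delta$, and each step is adapted.

\paragraph{Scales.} For $i\ge1$, let $S_i=\{10^n:n\ge1,\ n\equiv2^{i-1}\bmod 2^i\}$ and $M_i=i\,10^{2^i}$. The sets $S_i$ are disjoint. For each integer $\ell\ge1$, the least $s\in S_i$ with $s\ge i\ell$ satisfies $s\le M_i\ell$. Put
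\[
\gamma_j=\frac{\delta\,2^{-j-3}}{1+M_j},\qquad\theta_j=\gamma_j^{\,j+1}\quad(j\ge1),\qquad\theta_0=1-\frac\delta2 .
\]

\paragraph{Groups.} Choose successively the least integers $0\le k_0<k_1<\cdots$ with $\sum_{k>k_{j-1}}d_k<\theta_j$ for all $j\ge1$. Let $G_0$ be the set of times $t$ with $h(T^t\x)\le k_0$, and for $j\ge1$ let $G_j$ be the set with $k_{j-1}<h(T^t\x)\le k_j$. These sets partition $\ints$, and each $G_j$ has a past density smaller than $\theta_j$.

\paragraph{Cuts.} Every integer is a $0$-cut. A $j$-cut $c$ is a $(j+1)$-cut if $|G_j\cap(c',c]|<\theta_j(c-c')$ for every earlier $j$-cut $c'$. An \emph{$i$-block} is an interval $(c,c']$ between consecutive $i$-cuts. Thus $G_j$ has density less than $\theta_j$ in every $i$-block with $i>j$. Let $P_i(t)=(c,t]$, where $c$ is the last $i$-cut strictly before $t$. The next lemma shows that $c$ exists.

\begin{lemma}\label{lem:cuts}
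For each $i$, the $i$-cuts are unbounded below, and $|P_i(t)|=o(|t|)$ as $t\to-\infty$. If every $\{h=k\}$ has future frequency $d_k$, they are also unbounded above.
\end{lemma}

\begin{proof}
Assume the claims for $j$. Define $Z$ by $Z(0)=0$ and $Z(c)-Z(c-1)=\theta_j-\ind_{G_j}(c)$. The $(j+1)$-cuts are the strict records of $Z$ along the $j$-cuts. The ratio $Z(c)/c$ has a positive limit as $c\to-\infty$, and under the extra hypothesis also as $c\to\infty$. This gives both claims of unboundedness.

Let $c<c'\le0$ be consecutive $(j+1)$-cuts, and let $c''\ge c$ be the $j$-cut preceding $c'$. Then $Z(c'')\le Z(c)$, which forces $c''-c=o(|c|)$. Also $c'-c''=o(|c|)$ by the inductive hypothesis.
\end{proof}

\paragraph{Triggers.} For $t\in G_j$ with $j\ge1$, the \emph{level} of $t$ is the largest $i\in\{0,\ldots,j\}$ with
\[
|G_j\cap P_i(t)|\ge\gamma_j^{\,i}\,|P_i(t)| .
\]
If the level $i$ is at least $1$, we call $t$ a \emph{trigger}. Its \emph{prefix} is $P_i(t)$, its \emph{scale} $s(t)$ is the least element of $S_i$ that is at least $i|P_i(t)|$, and its \emph{core} is $[t,t+s(t))$. A trigger is \emph{cancelled} if it lies in the core of a trigger of the same level and larger scale, whether or not that one is itself cancelled. Finally, let $V_s$ be the union of the intervals $[t,t+2s)$ over all uncancelled triggers of scale $s$.

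\begin{lemma}\label{lem:packing}
The following hold for every $\x\in\Omega_\delta$.
\begin{itemize}
\item[(a)] For every $(i+1)$-block $Q$, the cores of the level-$i$ triggers in $Q$ cover at most $2^{-i-2}|Q|$ times.
\item[(b)] For every scale $s$, there are intervals of length $s$ disjoint from $V_s$ arbitrarily far in the past.
\item[(c)] Let $I$ be a finite interval, and let $K_s$ be the union of the cores of the uncancelled triggers of scale $s$ whose prefix and core lie in $I$. Then $\sum_s|K_s|\le6|I|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $j\ge i$, and consider the level-$i$ triggers in $Q\cap G_j$. If there are any, let $t$ be the last. Then
\[
|G_j\cap P_{i+1}(t)|<\gamma_j^{\,i+1}|Q| .
\]
For $j>i$ this follows from maximality of the level, and for $j=i$ it holds because $Q$ is an $(i+1)$-block.

In each $i$-block that contains such triggers, take the longest of their prefixes. These prefixes $P$ are disjoint subsets of $P_{i+1}(t)$ in which $G_j$ has density at least $\gamma_j^{\,i}$. So $\sum|P|\le\gamma_j|Q|$. The cores of the triggers in the block of $P$ lie in one interval of length $(1+M_i)|P|$. Summing over $j$ gives at most $(1+M_i)\sum_{j\ge i}\gamma_j|Q|\le2^{-i-2}|Q|$.

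(b) Let $s\in S_i$, and take $(i+1)$-cuts $c<c'$ with $c'-c>6s$. By (a), the intervals $[t,t+3s)$, for triggers $t\in(c,c']$ of scale $s$, cover at most $\frac38(c'-c)$ times. So some $v\in(c+3s,c']$ is not covered, and then $(v-s,v]$ is disjoint from $V_s$.

(c) Let $U_i=\bigcup_{s\in S_i}K_s$. We first compare the scales within one level. If $s<s'$ belong to $S_i$, no uncancelled trigger of scale $s$ lies in $K_{s'}$. So each point of $K_s\cap K_{s'}$ is among the first $s$ points of a maximal interval of $K_{s'}$. Such intervals have length at least $s'$, and the scales below $s'$ sum to at most $s'/9$. Hence $\sum_{s\in S_i,\,s<s'}|K_s\cap K_{s'}|\le|K_{s'}|/9$, and Bonferroni's inequality gives
\begin{equation}\label{eq:onelevel}
\sum_{s\in S_i}|K_s|\le\frac98|U_i| .
\end{equation}

Next we compare the levels. Write $I=(\alpha_0,\beta_0]$. Let $\alpha_i$ and $\beta_i$ be the first and last $i$-cuts in $[\alpha_0,\beta_0]$. If there are none, then $U_i=\emptyset$, and we set $\alpha_i=\beta_i=\alpha_{i-1}$. The intervals $[\alpha_i,\beta_i]$ are nested. Let $m_i$ be the largest element of $S_i$ not exceeding $|I|$, or $0$ if there is none. A trigger contributing to $U_i$ has scale at most $m_i$, and it falls in one of three ranges.
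\begin{itemize}
\item If it lies in $(\alpha_i,\alpha_{i+1}]$, its core lies in $(\alpha_i,\alpha_{i+1}+m_i]$.
\item The range $(\alpha_{i+1},\beta_{i+1}]$ is a union of $(i+1)$-blocks, so (a) applies.
\item If it lies in $(\beta_{i+1},\beta_0]$, its core lies in $(\beta_{i+1},\beta_i+2m_i]$. Indeed, a trigger $t>\beta_i$ has $t-\beta_i=|P_i(t)|\le m_i$.
\end{itemize}
Therefore
\[
|U_i|\le(\alpha_{i+1}-\alpha_i)+(\beta_i-\beta_{i+1})+3m_i+2^{-i-2}|I| .
\]
The nonzero $m_i$ are distinct powers of $10$, so $\sum_im_i\le\frac{10}9|I|$. It follows that $\sum_i|U_i|\le5|I|$, and \eqref{eq:onelevel} completes the proof.
\end{proof}

The loss of mass now produces long intervals near the time at which the learner starts.

\begin{lemma}\label{lem:cover}
Suppose $\x\in\Omega_\delta$ and every $\{h=k\}$ has future frequency $d_k$. Then along some sequence of scales $s\to\infty$, the set $V_s$ contains all but $o(s)$ points of $[1,s/2]$.
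\end{lemma}

\begin{proof}
Take a large $i_0$, and let $Q$ be the $i_0$-block containing $0$. Note that $\sum_{j\ge1}\theta_j\le\sum_{j\ge1}\gamma_j\le\delta/8$. So the groups $j<i_0$ fill at most a fraction $1-3\delta/8$ of $Q$. Discard the times $t\in Q$ with $|P_{i_0}(t)|<\delta|Q|/8$. At least $\delta|Q|/4$ times from groups $j\ge i_0$ remain, so some such group retains at least $\gamma_j|Q|$ times.

The last of them, $t$, is a trigger of some level $i\ge i_0$. Its scale is at least $i_0|P_{i_0}(t)|$, and $|t|\le|Q|$. Hence
\begin{equation}\label{eq:near}
s(t)\ge i_0,\qquad|t|\le\frac{8\,s(t)}{\delta\,i_0}.
\end{equation}

Put $t_0=t$. As long as $t_n$ is cancelled, let $t_{n+1}<t_n$ be a trigger that cancels it. All these triggers have level $i$, and their scales grow by factors of at least $10$. So
\[
0\le t-t_n\le\frac{10}9s(t_n)\le\frac{10}9M_i|P_i(t_n)| .
\]
By Lemma~\ref{lem:cuts} the right side is $o(|t_n|)$, so the chain ends at an uncancelled trigger. Its scale $s\ge s(t)$ satisfies $V_s\supseteq[t,t+8s/9)$. Now let $i_0\to\infty$ and use \eqref{eq:near}.
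\end{proof}

\begin{lemma}\label{lem:mass}
There are finitely many targets whose failure sets cover all $\x\in\Omega_\delta$ along which every $\{h=k\}$ has future frequency $d_k$.
\end{lemma}

\begin{proof}
For each $r\in\{1,\ldots,48\}$ we define a schedule. Off $\Omega_\delta$, no time is active. On $\Omega_\delta$, a time $u$ is active if it lies in $V_s$ for at least $r$ scales $s$, and its rank is the $r$th smallest of these scales. If $u$ has rank $s$, let $J_u=[\sigma,u]$, where $[\sigma,\sigma+s)$ is the last interval of length $s$ before $u$ that is disjoint from $V_s$. It exists by Lemma~\ref{lem:packing}(b). All times of rank $s$ in $J_u$ have the same $\sigma$, so \eqref{eq:nested} holds. Let $g_r$ be the target from Lemma~\ref{lem:diag} with $\kappa=10^{-51}$.

Fix $\x$ as in the statement. Let $s$ be a large scale from Lemma~\ref{lem:cover}, and put $N=s/2$. Each smaller scale $s'$ is at most $N/5$. If a trigger $t$ of scale $s'$ has $[t,t+2s')$ meeting $[1,N]$, then its prefix and core lie in $I=(-4N/5,6N/5]$. By Lemma~\ref{lem:packing}(c),
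\[
\sum_{s'<s}|V_{s'}\cap[1,N]|\le2\sum_{s'}|K_{s'}|\le24N .
\]
So at least half of $[1,N]$ lies in fewer than $48$ of these sets.

Let $n_r$ be the number of times in $[1,N]\cap V_s$ for which $s$ is the $r$th smallest scale covering them. Then $\sum_{r\le48}n_r\ge N/2-o(N)$. Since $\sum_{r\le48}10^{r-49}<1/9$, there is a least $r\le48$ with $n_r\ge10^{r-49}N$.

Apply Lemma~\ref{lem:diag} to the $r$th schedule and the rank $s$. Since $N<s$, every time $u\in[1,N]$ of rank $s$ has $1\in J_u$, so $a=n_r$. A time in $[1,N]$ of higher rank either lies outside $V_s$ or is counted in $n_{r'}$ for some $r'<r$. So $b\le10^{r-49}N/9+o(N)$. For each $m$,
\[
\Loss_{\x}(R^m,g_r;N)\ge\Bigl(\frac14-\frac19\Bigr)10^{-48}-2\kappa-o(1)\ge10^{-49}-o(1).
\]
The index $r$ does not depend on $m$, and some value of it recurs for infinitely many $s$. For that value, \eqref{eq:fail} gives $\x\in\Fail(R,g_r)$.
\end{proof}

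\section{Optimistically Universal Learning}

\subsection{Existence for Targets with Memory}

We can now assemble the main results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $R$, of either type, is universally consistent under $\I$, and let $h$ be a statistic. If $\x$ is not $h$-typical, it is covered either by Lemma~\ref{lem:agree} for some set $\{h=k\}$, or by Lemma~\ref{lem:mass} for some rational $\delta$. So these sequences lie in a countable union of failure sets of $R$, which is negligible. Thus each of (i) and (ii) implies (iii).

By Lemmas~\ref{lem:law} and~\ref{lem:rules}, (iii) implies that both rules $\hat R$ are universally consistent, which gives (i) and (ii). Lemma~\ref{lem:law} also gives (iv), after changing $\mu_{\x}$ on a negligible set. Finally, (iv) implies (iii) because each $\mu_{\x}$ is countably additive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimistic}]
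We have just shown that both rules $\hat R$ are universally consistent under every $\I$ that admits learning of either type. Given $R$, let $\I$ consist of the subsets of countable unions of sets $\Fail(R,g)$. Then $R$ is universally consistent under $\I$. Hence $\Fail(\hat R,f)\in\I$, which is the stated inclusion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:process}]
Necessity is part of Theorem~\ref{thm:main}. Conversely, suppose the frequencies exist and agree almost surely, and let $P$ be the law of the process. By the Vitali--Hahn--Saks theorem, $A\mapsto\lim_N\int F_N^+(A,\x)\,dP$ is a probability measure on the causal sets. So the frequencies of the sets $\{h=k\}$ have expected sum $1$. Their sum is at most $1$, so it equals $1$ almost surely, and Condition~\ref{con:hume} holds.

For the last claim, let $Q=\int\mu_{\x}\,dP$, which is stationary. If $A$ is causal and $Q(A)=0$, then $A'=\bigcup_{n\ge0}T^nA$ is causal and $Q(A')=0$. By Lemma~\ref{lem:law}, $A'$ has future frequency $0$ almost surely under $P$. Along every $\x\in A$ it has future frequency $1$. So $P(A)=0$.
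\end{proof}

\subsection{Nonexistence for Memoryless Targets}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}]
Fix a rule $R$, a past $x_{\le0}$, and a countably infinite set $D\subseteq\X$. For each $m$ and each finite labeled history with symbols in $D$, the next prediction of $R^m$ is a function of the next symbol. There are countably many such functions, so all of them converge along some infinite $E\subseteq D$. Split $E$ into infinite sets $E_0$ and $E_1$, and let $f(\x)=\ind_{E_1}(x_0)$.

Let $R'$ predict the most recent available label that came with a symbol having the same value of $f$ as the current one, or $0$ if there is none. This makes sense in either setting. Let $\I$ be the $\sigma$-ideal generated by the failure sets of $R'$ on memoryless targets. Then $\I$ admits universal learning, and it suffices to show that $\Fail(R,f)\notin\I$.

Let $g_1,g_2,\ldots$ be memoryless targets, viewed as functions on $\X$. For $b\in\{0,1\}$, choose an infinite $E_b'\subseteq E_b$ on which each $g_i$ is constant apart from finitely many symbols. Fix a sequence $m(t)$ that takes each value in $\nats$ on a set of upper density $1$.

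We choose distinct symbols $x_1,x_2,\ldots$ recursively, with labels given by $f$. At time $t$, take $b$ at distance at least $1/2$ from the limit of the prediction of $R^{m(t)}$ along $E$. Then take a new symbol $x_t\in E_b'$ on which that rule has loss at least $1/3$. By \eqref{eq:fail}, $\x\in\Fail(R,f)$.

For each $i$, from some time on, the label $g_i(x_t)$ is a fixed function of $\ind_{E_1}(x_t)$. So $R'$ makes only finitely many errors, online or with any sufficiently large training sample. Thus $\x\notin\bigcup_i\Fail(R',g_i)$.
\end{proof}

\section{Two-Sided Targets}

Theorem~\ref{thm:twosided} follows from a general fact about Borel dynamical systems. In the absence of an invariant probability measure, a single labeling avoids any exponentially small family of words, even a family that depends on the starting point.

\begin{theorem}\label{thm:avoid}
For every $c>0$ there is $N_0$ with the following property. Let $T$ be a Borel automorphism of a standard Borel space $W$ with no invariant probability measure. For $x\in W$ and $N\ge N_0$, let $\mathcal F_N(x)\subseteq\{0,1\}^N$ be a set of at most $2^Ne^{-cN}$ words, depending on $x$ in a Borel way. Then there is a Borel function $g:W\to\{0,1\}$ with
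\[
\bigl(g(Tx),\ldots,g(T^Nx)\bigr)\notin\mathcal F_N(x)\qquad\text{for all }x\in W\text{ and }N\ge N_0 .
\]
\end{theorem}

\subsection{An Order for Assigning the Labels}

Since there is no invariant probability measure, every orbit is infinite. An \emph{interval} is a set $\{Tx,\ldots,T^Nx\}$. We use two known results.
\begin{itemize}
\item There is a Borel injection $\phi:W\to W$ that maps each point into its own orbit, and whose range omits a point of every orbit (\citealp{nadkarni90}; see \citealp[Theorem 1.5]{hochman19}).
\item A Borel graph of bounded degree has a Borel maximal independent set \citep{kst99}.
\end{itemize}
Applied to the graph joining $x$ to $Tx$, the second result gives a Borel set with return times $2$ or $3$. Iterate this with the induced maps. We obtain Borel partitions of $W$ into intervals, called \emph{$j$-tiles}, such that $0$-tiles are points and each $(j+1)$-tile consists of two or three $j$-tiles. A $j$-tile has length between $2^j$ and $3^j$.

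\begin{lemma}\label{lem:order}
For each $\delta>0$ there are $N_1$, depending only on $\delta$, and a Borel function $\tau:W\to\nats\cup\{0\}$ with the following property. In every interval of length $N\ge N_1$, at most $\delta N$ points have $\tau\le\log_3N$, and $\tau$ takes at most $\sqrt N$ values on the remaining points.
\end{lemma}

\begin{proof}
Let $C=W\setminus\phi(W)$. The sets $\phi^n(C)$ are disjoint. Write $x=T^{a(x)}c(x)$ with $c(x)\in C$, in a Borel way, and fix an injection $p:\ints\times\nats\to\nats$. Then $\psi(x,i)=\phi^{p(a(x),i)}(c(x))$ is injective on $W\times\nats$, and $\psi(x,i)$ lies in the orbit of $x$.

Take an integer $q\ge6/\delta$, and let $\tau_0(x)$ be the largest distance along the orbit from $x$ to one of $\psi(x,1),\ldots,\psi(x,q)$. By injectivity, every interval $I$ and every $j\ge0$ satisfy
\begin{equation}\label{eq:compress}
q\,|\{x\in I:\tau_0(x)\le j\}|\le|I|+2j .
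\end{equation}

We reduce the number of values by rounding them down. Choose $j_0$ with $\sum_{i\ge j_0}i^{-2}\le\delta/6$. Starting from $\tau_0$, perform the following step for $i=j_0,j_0+1,\ldots$ in every $i$-tile $Q$. List the current values that exceed $i$ in nondecreasing order, with multiplicity. Mark the entries in positions $1,1+m,1+2m,\ldots$, where $m=\lceil|Q|/i^2\rceil$. Replace each listed value by the largest marked value not exceeding it.

After this step, $Q$ carries at most $i^2$ values above $i$. For any threshold, at most $m-1<|Q|/i^2$ points of $Q$ drop from above the threshold to at most the threshold. For thresholds at most $i$, no point does so. The value at each point is a nonincreasing sequence of nonnegative integers, and we let $\tau$ be its limit.

Let $|I|=N$ and $j=\lfloor\log_3N\rfloor\ge j_0$. For $i\le j$, the $i$-tiles meeting $I$ have total length at most $3N$. By \eqref{eq:compress}, the number of points of $I$ with $\tau\le j$ is at most $3N/q+3N\sum_{i\ge j_0}i^{-2}\le\delta N$.

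Steps after the $j$th keep equal values equal within a $j$-tile. So $\tau$ takes at most $j^2(2^{-j}N+2)$ values above $j$ on $I$. This is at most $\sqrt N$ for large $N$, since $\log_32>1/2$.
\end{proof}

\subsection{Proofs of the Main Results for Two-Sided Targets}

We use the Lov\'asz local lemma in the following form \citep[Lemma 5.1.1]{as16}. Suppose finitely many events $E_I$ are determined by independent variables. Suppose there are numbers $z_I\in[0,1)$ with $\mathbb P(E_I)\le z_I\prod_J(1-z_J)$, the product being over the other events that share a variable with $E_I$. Then with positive probability none of the events occurs.

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
Take $\tau$ from Lemma~\ref{lem:order} with $\delta=c/4$. Choose $N_0\ge N_1$ so large that
\[
\prod_{n\ge N_0}(1-n^{-3})^n\ge e^{-\delta}\qquad\text{and}\qquad N^{6\sqrt N}<e^{cN/2}\quad\text{for all }N\ge N_0 .
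\]
We consider only intervals of length at least $N_0$. Call a point of $I=\{Tx,\ldots,T^Nx\}$ \emph{late in $I$} if it has $\tau>\log_3N$. Given a partial labeling, complete it by independent fair bits. Let $\pi(I)$ be the probability that the result agrees with some word of $\mathcal F_N(x)$ on all the late points of $I$. Initially, $\pi(I)\le2^{\delta N}e^{-cN}$.

We assign labels in stages $k=0,1,2,\ldots$, each consisting of three rounds. Round $a$ of stage $k$ treats every $2k$-tile $Q$ that is the $a$th part of its $(2k+1)$-tile, and labels the set $S=Q\cap\{\tau=k\}$. Points with $\tau=k$ are late only in intervals of length less than $3^k$. Such an interval meets at most two $2k$-tiles, and adjacent tiles are treated in different rounds. So the tiles treated in one round affect disjoint families of intervals.

Fix such a tile, and label $S$ at random. For each of the finitely many intervals $I$ with $|I|<3^k$ that meet $S$, let $E_I$ be the event that the new value of $\pi(I)$ exceeds the old one times
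\[
|I|^3e^{\delta|I\cap S|} .
\]
The new value has the old one as its mean, so $\mathbb P(E_I)\le|I|^{-3}e^{-\delta|I\cap S|}$ by Markov's inequality. The event depends only on the labels in $I\cap S$, and each point lies in $n$ intervals of length $n$. By the choice of $N_0$, the local lemma applies with $z_I=|I|^{-3}$. Give $S$ the lexicographically first labeling that avoids every $E_I$. This choice is Borel.

Each point is labeled at a finite stage, so we obtain a Borel function $g$. An interval of length $N$ is affected in at most $2\sqrt N$ rounds, and the sets $I\cap S$ in these rounds are disjoint. In the end,
\[
\pi(I)\le2^{\delta N}e^{-cN}\,N^{6\sqrt N}e^{\delta N}<1 .
\]
But the final value of $\pi(I)$ is $0$ or $1$. So it is $0$, and the word on $I$ is not forbidden.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
For (i), use the rules of Section~\ref{sec:sufficient} with $\A$ replaced by the algebra of all clopen sets. If $\mu$ is stationary and $A$ is Borel, Birkhoff's theorem gives
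\[
\inf_{C\in\A}\int\hat\mu_{\x}(A\triangle C)\,d\mu=\inf_{C\in\A}\mu(A\triangle C)=0 .
\]
So \eqref{eq:approx} holds $\mu$-almost surely, and Lemma~\ref{lem:rules} applies.

For (ii), replace $W$ by $\bigcup_{n\in\ints}T^nW$, which carries no invariant probability measure. Let $\mathcal F_N(\x)$ be the set of label words on which some $R^m$ with $m\le N$ has total loss at most $(\frac12-\varepsilon)N$. For independent fair labels, each loss lies in $[0,1]$ and has conditional mean $1/2$. By the Azuma--Hoeffding inequality,
\[
|\mathcal F_N(\x)|\le N2^Ne^{-2\varepsilon^2N}\le2^Ne^{-\varepsilon^2N}
\]
once $N$ is large in terms of $\varepsilon$. Theorem~\ref{thm:avoid} gives $g$ on $W$, which we extend by $0$. It satisfies $\Loss_{\x}(R^m,g;N)>\frac12-\varepsilon$ for all $\x\in W$ and $N\ge\max\{m,n_0\}$, where $n_0$ depends only on $\varepsilon$. This proves (ii) for both types of rule.

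The claims about $\sigma$-ideals follow from (i) and (ii). A law that is absolutely continuous with respect to a stationary law vanishes on $\Null$. Conversely, suppose $P$ vanishes on $\Null$, and let $Q=\int\mu_{\x}\,dP$. For each Borel set $A$, the future frequency of $A$ equals $\mu_{\x}(A)$ outside a set in $\Null$, by Birkhoff's theorem and the ergodic decomposition. The last paragraph of the proof of Corollary~\ref{cor:process} then applies to all Borel sets, and gives $P\ll Q$.
\end{proof}

\noindent\textbf{Remark:} Theorem~\ref{thm:avoid} characterizes the systems with no invariant probability measure. Suppose there is such a measure. Run the online rule with a countable algebra generating the Borel sets, and forbid the words on which its average loss is at most $1/4$. The argument for (i) shows that every Borel labeling produces arbitrarily long forbidden words.

\medskip
Since the constant $1/2$ is attained, one rule is exactly minimax under every process, including those that do not admit learning.

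\begin{corollary}
In two-sided online learning, every law $P$ on $\Omega$ satisfies
\[
\inf_R\sup_f\int\limsup_{n\to\infty}\Loss_{\x}(R,f;n)\,dP=\frac12\sup_{W\in\Null}P(W),
\]
and the infimum is attained by $\hat R$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:twosided}(ii). Both constants are among the experts, so \eqref{eq:regret} bounds the limiting loss of $\hat R$ by $1/2$ everywhere. By Theorem~\ref{thm:twosided}(i), that loss is $0$ outside a set in $\Null$.
\end{proof}

\section{Open Problems}

For causal targets, our proof gives only a small positive loss, at infinitely many times, for one of countably many targets. This is enough to characterize consistency, but it is much weaker than Theorem~\ref{thm:twosided}(ii).

\begin{problem}
Given a rule $R$, a statistic $h$ and $\varepsilon>0$, is there a single causal target $g$ with $\limsup_n\Loss_{\x}(R,g;n)\ge\frac12-\varepsilon$ for every $\x$ that is not $h$-typical?
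\end{problem}

\begin{problem}
Does Theorem~\ref{thm:twosided} extend to random fields indexed by an arbitrary countable amenable group, restricted to configurations with trivial stabilizer, with losses averaged along a tempered F{\o}lner sequence?
\end{problem}

\end{document}
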